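\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\Prob{{\mathbb P}}
\def\DF{{\mathcal E}}
\def\ve{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Time-averaged MSD of restricted diffusion:\\ phase transitions at long lag times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study large deviations of the time-averaged mean-square displacement (TAMSD) of stationary reflected Brownian motion in a bounded Lipschitz domain. At a fixed lag time $t$, the scaled cumulant generating function is analytic. When both $t$ and the number of lags in the trajectory grow, the rate function is given by the ground-state energy of a quantum chain, and we prove that phase transitions appear. In an interval, a box, or any domain with a unique diameter, zeros of the Laplace transform approach the real axis. In these domains the finite-lag correction to the rate function is exponentially small near the typical value of the TAMSD, but of order $1/t$ near its maximum. If the diameter is unique, a nearly maximal TAMSD at lag $t$ forces an undamped oscillation of the TAMSD over the multiples of $t$. For a planar cavity with a small pocket behind a narrow neck, the limiting rate function has a linear segment, which is a first-order transition.
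\end{abstract}

\section{Introduction}

A tracer followed under a microscope is often confined to a cell, an organelle or a membrane compartment \cite{Saxton97,Burov11}. Its trajectory $X(u)$, of duration $T$, is usually summarized by the time-averaged mean-square displacement (TAMSD) at lag time $t$,
\begin{equation}
\chi_{t,T}=\frac{1}{T-t}\int_0^{T-t}du\,|X(u+t)-X(u)|^2 .
\end{equation}
Confinement shows up as a plateau of this curve at long lags, and the height of the plateau measures the size of the compartment. To judge a value of $\chi_{t,T}$ obtained from one trajectory, one needs its distribution.

For Gaussian processes, the TAMSD is a Gaussian quadratic form. Its variance \cite{Qian91}, its distribution \cite{Grebenkov11} and its large deviations \cite{Bryc97,Gajda18} have been studied by spectral methods, and large-deviation bounds have been applied to experimental trajectories \cite{Thapa21}. Andreanov and Grebenkov computed the Laplace transform of the TAMSD of free Brownian motion by cutting the trajectory into pieces of duration $t$, which form a chain of harmonic oscillators \cite{AG12}. Their result supports an approximation by a generalized Gamma distribution. They listed restricted diffusion among the cases left for future work.

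Restricted diffusion is not Gaussian, but one might still expect its fluctuations to be regular. For a local functional $\int f(X(u))\,du$ in a bounded domain, large deviations are governed by a simple isolated eigenvalue, which is analytic in the tilting parameter (see, e.g., \cite{duBuisson20}). The familiar dynamical phase transitions arise from many degrees of freedom \cite{Jack10}, from an unbounded state space \cite{Nyawo16,Budway26}, or from an effectively weak noise \cite{Smith19}.

In this paper, we show that the non-locality of the TAMSD is enough to produce phase transitions for one particle, in a fixed bounded domain, at a fixed noise strength. They appear in the limit of long lags, that is, on the plateau. In Sect.~\ref{sec:results}, we prove a large deviation principle for every bounded Lipschitz domain and describe a disordered phase around the typical value. We then establish an ordered phase in the upper tail, for a class of domains that includes the interval, and a first-order transition in the lower tail, for planar domains with a small pocket. In Sect.~\ref{sec:discussion}, we treat an exactly solvable example and list what remains open. The longer proofs are given in the Appendices.

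Several earlier ideas enter the argument. We cut the trajectory as in \cite{AG12}. The resulting geometry is the screw geometry of Kramers and Wannier \cite{Kramers41}, and reading a long delay as a spatial dimension is a known device in nonlinear dynamics \cite{Arecchi92}. The closest large-deviation results are those of Vasiloiu {\it et al.}, who obtained trajectory transitions by tilting many independent spins with an interacting observable \cite{Vasiloiu20}, and of Carinci {\it et al.}, who related sums such as $\sum_i\sigma_i(\sigma_{2i}+\sigma_{3i})$ of independent signs to the planar Ising model \cite{Carinci12}. Our tools are cluster expansions \cite{KP86}, chessboard estimates \cite{FL78,FILS78} and the forbidden-gap argument of Koteck\'y and Shlosman \cite{KS82}.

\section{Theoretical results}
\label{sec:results}

Let $\Omega\subset\R^d$ be a bounded connected Lipschitz domain of diameter $L$, and let $\pi$ be the uniform probability on it. Let $X$ be reflected Brownian motion in $\Omega$, with diffusion coefficient $1/2$, started from $\pi$. We write $K=-\frac12\Delta$ for the Neumann operator, $\DF$ for its quadratic form, and $p_u(x,y)$ for the transition density with respect to $\pi$. Expectation is denoted by $\langle\cdot\rangle$, expectation restricted to an event $G$ by $\langle\,\cdot\,;G\rangle$, and scalar products by $(\cdot,\cdot)$. Positive constants $c,C$ may change from line to line. We use the standard estimates \cite{Bass91,Gyrya11}
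\begin{gather}
\sup_{x,y} p_u(x,y)\le Cu^{-d/2},\qquad
\sup_x\Prob_x\Big(\max_{v\le u}|X(v)-x|\ge r\Big)\le Ce^{-cr^2/u}\qquad(u\le1),\label{eq:short}\\
\sup_{x,y}|p_u(x,y)-1|\le Ce^{-cu}\qquad(u\ge1).\label{eq:mix}
\end{gather}

Put $W(x,y)=|x-y|^2$. The height of the plateau is $z_0=\iint W\,d\pi\,d\pi$. Our object is the Laplace transform
\begin{equation}
\varphi_{t,T}(\lambda)=\big\langle e^{\lambda S_{t,T}}\big\rangle,\qquad S_{t,T}=(T-t)\,\chi_{t,T},
\end{equation}
which is an entire function of $\lambda$. The \emph{long-lag regime} is the limit $t\to\infty$, $T/t\to\infty$, with no further relation between $t$ and $T$.

\subsection{Mapping onto a quantum chain}

Consider a ring of $m$ particles in $\Omega$, with the Hamiltonian
\begin{equation}
\label{eq:H}
H_m=\sum_{k\in\Z/m\Z}\big[K_k+V(x_k,x_{k+1})\big]
\end{equation}
on $L^2(\pi^{\otimes m})$, where $K_k$ acts on $x_k$. Let $E_m$ be its lowest eigenvalue.

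\begin{theorem}
\label{th:ldp}
(a) For real $\lambda$ and $V=-\lambda W$, the limit $\Lambda(\lambda)=-\lim_m E_m/m$ exists, and
\begin{equation}
\label{eq:main}
\big|\ln\varphi_{t,T}(\lambda)-T\Lambda(\lambda)\big|\le C(1+|\lambda|)\,(t+T/t)\qquad(1\le t<T).
\end{equation}
In the long-lag regime, $\chi_{t,T}$ satisfies a large deviation principle with speed $T$ and rate function $I(z)=\sup_\lambda[\lambda z-\Lambda(\lambda)]$, which is finite on $(0,L^2)$.

(b) For fixed $t>0$, the limit $\Lambda_t(\lambda)=\lim_{T\to\infty}T^{-1}\ln\varphi_{t,T}(\lambda)$ exists and is analytic on $\R$. As $T\to\infty$, $\chi_{t,T}$ satisfies a large deviation principle with speed $T$ and rate function $I_t(z)=\sup_\lambda[\lambda z-\Lambda_t(\lambda)]$.
\end{theorem}

\begin{proof}
By \eqref{eq:mix}, there is $h\ge1$ such that $\frac12\le p_u\le2$ for $u\ge h$. This gives a \emph{decoupling property}: if $N$ pieces of the trajectory are separated by time gaps of at least $h$, their joint law has a density between $2^{-N}$ and $2^N$ with respect to that of independent stationary pieces.

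{\it The chain.} For independent copies $Y_0,\dots,Y_{m-1}$ of $X$, set
\[
F(m,\tau)=\ln\Big\langle\exp\Big(\lambda\sum_{k=0}^{m-2}\int_0^\tau du\,W(Y_k,Y_{k+1})\Big)\Big\rangle .
\]
Removing one bond shows that $F$ is additive in $m$ up to an error $|\lambda|L^2\tau$. It is also additive in $\tau$ up to an error $C(1+|\lambda|)m$. To see this, lengthen $[0,\tau+\tau']$ by $h$, switch off the interaction on $[\tau,\tau+h]$, and decouple each $Y_k$ across this gap.

A locally bounded function that is additive up to a given error is within that error of a linear function. We apply this first in $\tau$ and then in $m$, and obtain a number $\Lambda(\lambda)$ such that
\begin{equation}
\label{eq:chain}
|F(m,\tau)-m\tau\Lambda(\lambda)|\le C(1+|\lambda|)(m+\tau).
\end{equation}
Closing the ring changes $F$ by at most $|\lambda|L^2\tau$. By the Feynman--Kac formula, \eqref{eq:chain} therefore holds for $\ln(1,e^{-\tau H_m}1)$ as well. Since the ground state is positive, the limit $\tau\to\infty$ gives
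\begin{equation}
\label{eq:Em}
|E_m+m\Lambda(\lambda)|\le C(1+|\lambda|).
\end{equation}

{\it The trajectory.} For $t\le h$, \eqref{eq:main} is trivial. For $t>h$, take $m=\lfloor T/t\rfloor$ and decouple the pieces on $[kt,(k+1)t-h]$, $0\le k<m$. This yields
\[
|\ln\varphi_{t,T}-F(m,t-h)|\le m\ln2+|\lambda|L^2(mh+t),
\]
and \eqref{eq:main} follows from \eqref{eq:chain}.

{\it Large deviations.} The upper bound follows from \eqref{eq:main} by Chebyshev's inequality \cite{DZ}. The lower bound needs a separate argument, because $\Lambda$ need not be differentiable.

Fix $\eta>0$ and large $m,\tau$. A tile consists of the $m$ pieces on $[u+kt,u+kt+\tau]$, $0\le k<m$. We use the tiles with $u=imt+j(\tau+h)$, where $0\le i<\lfloor T/(mt)\rfloor$ and $0\le j<\lfloor t/(\tau+h)\rfloor$. To each tile we attach the sum of its $m-1$ bond integrals of $W$, divided by $m\tau$. If $m$ and $\tau$ are large, the mean of these variables is eventually within $\eta$ of $\chi_{t,T}$, and making the pieces independent costs a factor of at most $e^{\eta T}$.

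By \eqref{eq:chain}, we may also assume that $\tilde\Lambda=F(m,\tau)/(m\tau)$ is at least $\Lambda-\eta(1+|\lambda|)$. By the minimax theorem, its Legendre transform $\tilde I$ satisfies
\[
\min_{|z'-z|\le\eta}\tilde I(z')=\sup_\lambda\big[\lambda z-\eta|\lambda|-\tilde\Lambda(\lambda)\big]\le I(z)+\eta .
\]
Cram\'er's theorem for the tiles gives $\liminf T^{-1}\ln\Prob(|\chi_{t,T}-z|<3\eta)\ge-I(z)-2\eta$, as required.

For normalized $\psi,\tilde\psi\in H^1(\Omega)$, the trial state $\psi\otimes\tilde\psi\otimes\psi\otimes\cdots$ shows that
\begin{equation}
\label{eq:trial}
\Lambda(\lambda)\ge\lambda\iint W(x,y)\,\psi(x)^2\tilde\psi(y)^2\,d\pi\,d\pi-\tfrac12\big[\DF(\psi)+\DF(\tilde\psi)\big].
\end{equation}
With functions supported in small balls, we get $\Lambda(\lambda)/\lambda\to L^2$ as $\lambda\to+\infty$, and $\Lambda(\lambda)/\lambda\to0$ as $\lambda\to-\infty$. Hence the supremum defining $I(z)$ is attained for $0<z<L^2$.

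{\it Fixed lag.} On bounded functions of a path $\omega$ of duration $t$, define
\[
\mathcal Lf(\omega)=\Big\langle e^{\lambda\int_0^tW(\omega,\omega')}f(\omega')\Big\rangle,
\]
where $\omega'$ is a reflected Brownian path started from $\omega(t)$. Then $\varphi_{t,mt}=\langle\mathcal L^{m-1}1\rangle$. If $(n-1)t\ge h$, the kernel of $\mathcal L^n$ with respect to the stationary law of a path lies between two positive constants. By the Birkhoff--Hopf theorem \cite{Hopf63}, $\mathcal L$ has a simple, isolated and dominant eigenvalue, which equals $e^{t\Lambda_t(\lambda)}$. This eigenvalue is analytic because $\mathcal L$ is entire in $\lambda$. The G\"artner--Ellis theorem \cite{DZ} completes the proof.
\end{proof}

We record two consequences. First, \eqref{eq:main} gives
\begin{equation}
\label{eq:Lt}
|\Lambda_t(\lambda)-\Lambda(\lambda)|\le C(1+|\lambda|)/t\qquad(t\ge1).
\end{equation}
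Second, let $z_0<z<L^2$. Jensen's inequality gives $\Lambda(\lambda)\ge\lambda z_0$, so the supremum defining $I(z)$ is attained at some $\lambda\ge0$. Since $I$ is continuous at $z$, we have $\Prob(\chi_{t,T}\ge z)\ge e^{-TI(z)-o(T)}$. In the long-lag regime, every event $G$ therefore satisfies
\begin{equation}
\label{eq:cond}
\Prob(G\mid\chi_{t,T}\ge z)\le e^{-T\Lambda(\lambda)+o(T)}\big\langle e^{\lambda S_{t,T}};G\big\rangle .
\end{equation}

\subsection{Values near the plateau}

Close to the typical value, the chain is disordered in every domain.

\begin{theorem}
\label{th:high}
There are $\lambda_0,c,C>0$ and an open interval $J\ni z_0$ with the following properties.

(a) For all large $t$ and all $T>t$, $\varphi_{t,T}$ has no zero in the complex disc $|\lambda|\le\lambda_0$.

(b) On $J$, the function $I$ is analytic and strictly convex, and $|I_t-I|\le Ce^{-ct}$ for all large $t$.

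(c) Let $z\in J$ with $z>z_0$, and fix an integer $k\ge1$. Conditionally on $\chi_{t,T}\ge z$,
\[
|\chi_{(k+1)t,T}-\chi_{kt,T}|\le Ce^{-ck}
\]
with probability tending to one in the long-lag regime.
\end{theorem}

The proof is given in Appendix~\ref{app:high}.

\subsection{Values near the maximum}

By a diameter we mean an unordered pair of points of $\overline\Omega$ at distance $L$. We call $\Omega$ \emph{bipolar} if there are two disjoint closed sets $F_+,F_-\subset\overline\Omega$ such that every diameter has one end in each. A domain with a unique diameter is bipolar; examples are an interval, a non-circular ellipse and a spherocylinder. Rectangular boxes and finite circular cylinders are also bipolar, with two opposite faces as $F_\pm$. Discs, balls and equilateral triangles are not.

The next theorem shows how each part of Theorem~\ref{th:high} breaks down in the upper tail.

\begin{theorem}
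\label{th:low}
Let $\Omega$ be bipolar. There are $\lambda_1>\lambda_0$, $z_1<L^2$ and $c>0$ with the following properties.

(a) Let $U$ be any complex neighbourhood of the real segment $[\lambda_0,\lambda_1]$. For every large enough $t$, $\varphi_{t,T}$ has a zero in $U$ for all large enough $T$.

(b) For each $z\in(z_1,L^2)$, there is $C_z$ such that, for all large $t$,
\begin{equation}
\label{eq:tension}
\frac ct\le I_t(z)-I(z)\le\frac{C_z}{t}.
\end{equation}

(c) Suppose that the diameter is unique, and let $\eta>0$. There is $z_\eta<L^2$ such that, for every $z\in(z_\eta,L^2)$ and every fixed integer $k\ge1$, conditionally on $\chi_{t,T}\ge z$,
\begin{equation}
\label{eq:osc}
\chi_{kt,T}\ge L^2-\eta\quad(k\text{ odd}),\qquad\chi_{kt,T}\le\eta\quad(k\text{ even}),
\end{equation}
with probability tending to one in the long-lag regime.
\end{theorem}

Part (a) is a phase transition in the sense of Yang and Lee \cite{Yang52,Flindt13}. In part (c), the essential point is that $z_\eta$ does not depend on $k$. The triangle inequality alone gives an error that grows with $k$. Here the errors do not accumulate, and the conditioned trajectory has long-range order with period $2t$.

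Part (b) measures a surface tension. In the ordered phase, $X(u)$ and $X(u+t)$ are near opposite poles, so the particle has to cross the domain during every lag. When the trajectory is wound on a cylinder of circumference $t$, these crossings form a line of defects of length about $T/t$. We bound the cost of this line in Appendix~\ref{app:low}, using two lemmas from Appendix~\ref{app:lemmas}.

\subsection{Domain with a pocket}

Let $A\subset\{x_1<0\}\subset\R^2$ be a bounded connected Lipschitz domain whose boundary contains a segment of the line $x_1=0$ centred at the origin. We attach to this cavity a neck and a room,
\[
N=[0,\ve]\times(-\ve^3/2,\ve^3/2),\qquad R=(\ve,2\ve)\times(-\ve/2,\ve/2),
\]
and set $\Omega_\ve=A\cup N\cup R$. Such domains go back to Courant and Hilbert (see \cite{Arrieta91}). The width of the neck is chosen so that the rate of escape from the pocket $N\cup R$ stays of order one.

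\begin{theorem}
\label{th:first}
There is $z_*>0$, depending only on $A$, such that for every $\eta\in(0,z_*)$ and every small enough $\ve$, the following holds in $\Omega_\ve$. The function $\Lambda$ is not differentiable at some $\lambda_*<0$, and
\begin{equation}
\label{eq:linear}
I(z)=\lambda_*z-\Lambda(\lambda_*)\qquad(\eta\le z\le z_*).
\end{equation}
In particular, $I$ is not analytic on $(0,L^2)$.
\end{theorem}

The singularity is present at a fixed $\ve>0$. It comes from the competition between two ways of lowering the TAMSD: the particle can follow its own earlier path in the cavity, or it can stay in the pocket. The proof is given in Appendix~\ref{app:first}.

\section{Discussion}
\label{sec:discussion}

\subsection{An exactly solvable case}

The proof of the large deviation principles uses only reversibility, the mixing bound \eqref{eq:mix} and the boundedness of $W$. It therefore applies to a particle that hops at rate $\kappa$ between two point-like compartments at distance $L$. Here $z_0=L^2/2$ and, in terms of Pauli matrices,
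\[
H_m=\sum_k\big[\kappa(1-\sigma^x_k)-\lambda z_0(1-\sigma^z_k\sigma^z_{k+1})\big].
\]
This is the Ising chain in a transverse field, which arises in \cite{Vasiloiu20} from $m$ independent spins. Its known ground-state energy \cite{Pfeuty70} gives
\begin{equation}
\Lambda(\lambda)=\lambda z_0-\kappa+\frac1\pi\int_0^\pi d\theta\,\sqrt{\kappa^2+\lambda^2z_0^2+2\kappa\lambda z_0\cos\theta}.
\end{equation}
The second derivative diverges logarithmically at $\lambda=\pm\kappa/z_0$. The rate function of the TAMSD thus has two Onsager singularities, at $z=(1\pm2/\pi)z_0$, whatever the hopping rate.

\subsection{Relation to Gaussian models and the generalized Gamma distribution}

Confinement is often modelled by a harmonic trap. For a centred Gaussian process, the Laplace transform of the TAMSD is the inverse square root of a determinant and has no zeros in its half-plane of convergence. Such a model cannot reproduce Theorem~\ref{th:low}(a).

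The generalized Gamma density of \cite{Grebenkov11,AG12} is proportional to $z^{\nu-1}e^{-a/z-z/b}$. If $a$, $1/b$ and $\nu$ are proportional to $T$, its rate function is analytic for $z>0$, so it cannot reproduce Theorem~\ref{th:first}. These remarks concern events that are exponentially rare in $T$. They do not rule out accurate approximations near the maximum of the density.

\subsection{Dimensional units}

For a diffusion coefficient $D$, one replaces $t$ and $T$ by $2Dt$ and $2DT$. The long-lag regime corresponds to lags much longer than the relaxation time of the domain and much shorter than the trajectory.

\subsection{Open questions}

For bipolar domains, Theorems~\ref{th:high} and \ref{th:low} establish two distinct phases. We have not proved that a single critical value separates them, nor that $I$ itself is singular between them. For the interval, we expect a singularity of the Ising type, as in the hopping model. Discs and balls have continuous families of diameters and are covered only by Theorems~\ref{th:ldp} and \ref{th:high}.

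\section*{Conclusion}

The pieces of a free Brownian trajectory form a harmonic chain. Reflecting walls make this chain anharmonic, and at long lag times its ground-state energy determines the large deviations of the TAMSD. Although the generating function $\Lambda_t$ is analytic at every fixed lag, the limit behaves like a two-dimensional statistical system. It has a disordered phase in every bounded Lipschitz domain, a phase with positive surface tension in every bipolar domain, and a first-order transition in the pocket domains $\Omega_\ve$ for small $\ve$.

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem \ref{th:high}}
\label{app:high}

We use the cluster expansion \cite{KP86} in the following form. Let $(f_\alpha)$ be finitely many complex functions of independent random variables. Call two of them neighbours if they share a variable, and suppose that each has at most $40$ neighbours. There is an absolute constant $q_0>0$ such that, if all $|f_\alpha|\le q_0$, then $Z=\langle\prod_\alpha(1+f_\alpha)\rangle$ is nonzero and
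\begin{equation}
\label{eq:KP}
\ln Z=\sum_{\Gamma}w(\Gamma),\qquad\sum_{\Gamma\ni\alpha}|w(\Gamma)|\,e^{|\Gamma|}\le1\quad\text{for every }\alpha .
\end{equation}
The sums run over connected sets of indices. The weight $w(\Gamma)$ depends only on the functions indexed by $\Gamma$, and it is analytic in them.

Choose $b_0$ such that $|p_b-1|\le q_0$ for $b\ge b_0$. For $t\ge3b_0$, write $t=nb$ with an integer $n\ge3$ and $b\in[b_0,2b_0]$. Let $\xi_i=(x_i,U_i)$, where the $x_i$ have law $\pi$, the $U_i$ are uniform on $[0,1]$, and all are independent. On $[ib,(i+1)b]$, we use $U_i$ to generate a reflected Brownian bridge from $x_i$ to $x_{i+1}$. The law of $X$ is obtained by inserting the weight $\prod_ip_b(x_i,x_{i+1})$. Thus $\varphi_{t,T}$ has the form $Z$, with the factors
\[
p_b(x_i,x_{i+1})\qquad\text{and}\qquad\exp\Big(\lambda\int_{ib}^{(i+1)b}du\,W(X(u),X(u+t))\Big),
\]
the last integral being shortened if necessary. A factor of the second kind depends on $\xi_i,\xi_{i+1},\xi_{i+n},\xi_{i+n+1}$. It is within $q_0$ of $1$ in a disc $|\lambda|\le\lambda_0$ that does not depend on $t$ or $T$. This proves (a).

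The open chain has the same representation, with variables $\xi_{j,k}$, where $j$ counts time steps and $k$ labels the particles. By \eqref{eq:KP}, each of $b\Lambda_t$ and $b\Lambda$ is the sum of $w(\Gamma)$ over translation classes of connected sets, on $\Z$ and on $\Z^2$ respectively. Both are analytic in the disc.

The map $(j,k)\mapsto j+kn$ sends the factors of the chain to those of the trajectory. It identifies two variables only if their indices $j$ differ by at least $n$, whereas a connected set of $\ell$ factors extends over at most $\ell$ in $j$. The classes with $|\Gamma|<n/2$ are therefore in one-to-one correspondence and have equal weights. Hence
\begin{equation}
\label{eq:exp}
|\Lambda_t(\lambda)-\Lambda(\lambda)|\le Ce^{-n/2}\le Ce^{-ct}\qquad(\lambda\in\mathbb C,\ |\lambda|\le\lambda_0).
\end{equation}

The expansion converges uniformly in the disc, so $\Lambda''(0)$ is the limiting variance of $\sum_k\int W(Y_k,Y_{k+1})$ per particle and unit time. Put the origin at the centroid of $\Omega$ and write $W=|x|^2+|y|^2-2x\cdot y$. The terms $\int Y_k\cdot Y_{k+1}$ are uncorrelated with each other and with the one-body terms. Therefore
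\[
\Lambda''(0)\ge4\int_\R du\sum_{i,j}\langle X_i(0)X_j(u)\rangle^2>0 .
\]
Choose $0<\lambda_2<\lambda_0$ with $\Lambda''>0$ on $[-\lambda_2,\lambda_2]$, and let $J$ be the image of $(-\lambda_2/2,\lambda_2/2)$ under $\Lambda'$. For $z\in J$ and large $t$, the suprema defining $I(z)$ and $I_t(z)$ are both attained in $[-\lambda_2,\lambda_2]$. Part (b) follows from \eqref{eq:exp}.

For (c), let $\lambda=I'(z)$, and let $\langle\cdot\rangle_\lambda$ be the expectation tilted by $e^{\lambda S_{t,T}}$. Insert two more factors $e^{\mu f(X(u))}$ and $e^{\mu'g(X(u+kt))}$, with $f,g$ bounded. A connected set containing both has at least $k/2$ elements. By \eqref{eq:KP} and Cauchy's estimate in $\mu,\mu'$, the tilted covariance of $f(X(u))$ and $g(X(u+kt))$ is $O(e^{-k/2})$.

Similarly, the expansions of $\langle g(X(u))\rangle_\lambda$ and $\langle g(X(u+t))\rangle_\lambda$ differ only by sets that reach an end of the trajectory. Their difference is thus $O(e^{-c\min(u,T-u)/t})$. Since $W$ is a finite sum of products $f(x)g(y)$, integration over $u$ gives
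\[
|\langle\chi_{(k+1)t,T}-\chi_{kt,T}\rangle_\lambda|\le Ce^{-k/2}+o(1).
\]

Finally, insert instead the factors that make up $e^{\mu S_{kt,T}}$. By \eqref{eq:KP}, $\ln\langle e^{\mu S_{kt,T}}\rangle_\lambda$ is analytic and $O(T)$ for $|\mu|\le\lambda_0$. It therefore equals $\mu\langle S_{kt,T}\rangle_\lambda+O(T\mu^2)$. Any fixed deviation of $\chi_{kt,T}$ from its tilted mean then has a tilted probability that is exponentially small in $T$. By \eqref{eq:main} and \eqref{eq:cond}, so does its conditional probability. The same holds for $k+1$, which proves (c).\qed

\section{Two lemmas on bad blocks}
\label{app:lemmas}

Let $V$ be $-\lambda W$ plus a constant, and let $E=\lim_mE_m/m$ for the Hamiltonian \eqref{eq:H}. Fix $\delta>0$. A \emph{block} consists of a bond $(k,k+1)$ and a time interval $[j\delta,(j+1)\delta]$. We draw it as a closed unit square at position $(j,k)$. Let $\mathcal F$ be a measurable set of pairs of paths of duration $\delta$, invariant under time reversal. A block is \emph{bad} if its two paths form a pair in $\mathcal F$, and \emph{good} otherwise.

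For a set $B$ of bonds of the ring, define
\[
\mathcal A_Bf(x)=\Big\langle e^{-\sum_k\int_0^\delta V(Y_k,Y_{k+1})}f(Y(\delta))\,;\ (Y_k,Y_{k+1})\in\mathcal F\text{ for all bonds in }B\Big\rangle_{Y(0)=x}.
\]
Let $a$ be the analogous operator for two particles, with the weight $e^{-2\int_0^\delta V(Y_0,Y_1)}$ and the restriction $(Y_0,Y_1)\in\mathcal F$. The following is a form of the chessboard estimate \cite{FL78,FILS78}.

\begin{lemma}
\label{lem:chess}
For even $m\ge4$,
\begin{equation}
\|\mathcal A_B\|\le e^{-\delta E_m}\,q^{|B|},\qquad q=e^{\delta E}\|a\|^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
On the $L^2$ space of stationary paths of duration $n\delta$, let $\mathcal T$ be the self-adjoint operator with kernel $\exp(-\int_0^{n\delta}V(\omega,\omega'))$. Let $\mathcal T'$ have the same kernel, restricted to pairs for which all $n$ blocks are bad. Both are Hilbert--Schmidt.

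The number $(1,\mathcal A_B^n1)$ is the trace of a product of $m$ operators, of which $|B|$ equal $\mathcal T'$ and the others equal $\mathcal T$. H\"older's inequality for Schatten norms gives
\[
(1,\mathcal A_B^n1)\le\|\mathcal T\|_m^{m-|B|}\|\mathcal T'\|_m^{|B|}\le\Tr\mathcal T^m\left(\frac{\|\mathcal T'\|_2}{\|\mathcal T\|}\right)^{|B|}.
\]
Here $\Tr\mathcal T^m=(1,e^{-n\delta H_m}1)\le e^{-n\delta E_m}$ and $\|\mathcal T'\|_2^2=(1,a^n1)\le\|a\|^n$. The ring version of \eqref{eq:chain} gives
\[
\|\mathcal T\|=\lim_{l\to\infty}(\Tr\mathcal T^{2l})^{1/(2l)}\ge e^{-n\delta E-C(1+|\lambda|)}.
\]
The operator $\mathcal A_B$ is compact and self-adjoint, and its kernel is nonnegative. Its norm is therefore an eigenvalue with a nonnegative eigenfunction, and $(1,\mathcal A_B^n1)^{1/n}\to\|\mathcal A_B\|$ along even $n$. Taking $n$th roots proves the lemma.
\end{proof}

A \emph{cluster} is a connected component of the union of the bad blocks; blocks that touch at a corner are connected. At most $(8e)^\ell<22^\ell$ connected sets of $\ell$ blocks contain a given block.

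\begin{lemma}
\label{lem:geo}
In a rectangular array, suppose that each good block carries a label, and that touching good blocks have equal labels. If two good blocks $v,v'$ have different labels, then some cluster $\gamma$ separates their centres. The smallest rectangle containing $\gamma$ either contains one of $v,v'$, or touches two opposite sides of the array.
\end{lemma}

\begin{proof}
The label is constant along a curve that avoids the bad blocks, so their union separates the centres. In a rectangle, finitely many disjoint closed sets separate two points only if one of them does (the Phragm\'en--Brouwer property). This gives $\gamma$. If the last assertion failed, the two centres could be joined by going around the rectangle containing $\gamma$.
\end{proof}

We also use the following fact. If $v(x,y)$ is bounded and positive almost everywhere, then
\begin{equation}
\label{eq:infty}
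\inf\operatorname{spec}(K_0+K_1+rv)\to\infty\qquad(r\to\infty).
\end{equation}
Otherwise, the compact embedding $H^1\subset L^2$ would give a normalized $f$ with $\int vf^2=0$.

\section{Proof of Theorem \ref{th:low}}
\label{app:low}

\subsection{Bad blocks are rare}

Take $\lambda\ge4$ and $V=\lambda(L^2-W)\ge0$. By \eqref{eq:trial}, $0\le E=\lambda L^2-\Lambda(\lambda)=o(\lambda)$ as $\lambda\to\infty$. For $t\ge1$, put $n=\lceil t\sqrt\lambda\rceil\ge2$ and $\delta=t/n$, so that $\frac12\le\delta\sqrt\lambda\le1$.

Let $U_\pm$ be the open $\rho$-neighbourhoods of $F_\pm$, with $\rho$ so small that they are disjoint. Put $\sigma=\pm1$ on $U_\pm$. By compactness, there is $\theta>0$ such that any two points of $\overline\Omega$ with $W\ge L^2-\theta$ lie one in $U_+$ and one in $U_-$. We call a block bad if $W<L^2-\theta$ at some time in it. In a good block, $\sigma$ is constant along each of the two paths and takes opposite values on them.

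In a bad block, there are two possibilities. Either $V\ge\lambda\theta/2$ throughout, or $W$ varies by at least $\theta/2$. In the second case, one of the paths moves at least $\theta/(16L)$ away from its starting point. The kernel of $a$ is symmetric and nonnegative, so \eqref{eq:short} gives
\[
\|a\|\le\sup a1\le e^{-\lambda\theta\delta}+Ce^{-c/\delta}.
\]
Since $\delta E=o(\sqrt\lambda)$, for large $\lambda$ we have, uniformly in $t\ge1$,
\begin{equation}
\label{eq:q}
q\le e^{-c\sqrt\lambda}.
\end{equation}

\subsection{From the ring to the trajectory}

Let $T=(m+1)t$ with $m\ge4$ even. For $0\le i<mn$, block $i$ of the trajectory consists of the paths $X(u)$ and $X(u+t)$ for $u\in[i\delta,(i+1)\delta]$. For $0\le r<n$, consider the pieces
\[
Y_k(u)=X\big((r+1)\delta+kt+u\big),\qquad0\le u\le t-\delta,\quad0\le k<m .
\]
Their blocks form an $(n-1)\times(m-1)$ rectangle $\mathcal R_r$. It omits only the blocks with $i\equiv r\pmod n$ and at most $n$ others.

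The pieces are separated by gaps $\delta$. Their joint density with respect to independent stationary pieces is therefore at most $(\sup p_\delta)^m$. We discard the weights $e^{-\int V}\le1$ of the omitted blocks, and we close the ring at the cost of a factor $e^{\lambda L^2t}$. We then apply Lemma~\ref{lem:chess} to each of the $n-1$ time intervals and use \eqref{eq:Em}. For every set $\mathcal B$ of blocks, this gives
\begin{equation}
\label{eq:peierls}
\big\langle e^{\lambda S_{t,T}};\ \text{all blocks of $\mathcal B$ are bad}\big\rangle\le e^{mt\Lambda(\lambda)+C\lambda t}\,M^m\,q^{|\mathcal B\cap\mathcal R_r|},
\end{equation}
where $M=e^{\delta E}\sup p_\delta$. By \eqref{eq:short}, $\ln M=o(\sqrt\lambda)$ uniformly in $t\ge1$.

\subsection{The line of defects}

Draw block $i$ at every position $(j,k)\in\Z^2$ with $j+kn=i$. Modulo the translation by $(n,-1)$, the blocks form an annulus. Give a good block at $(j,k)$ the label $(-1)^k\sigma(X(i\delta))$. Touching good blocks share a point of the trajectory and have equal labels. The translation by $(n,-1)$ reverses the label. Hence no loop avoiding the bad blocks can wind once around the annulus. By planar duality, \emph{every} trajectory has a self-avoiding path of touching bad blocks that joins the two boundaries of the annulus.

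This path starts at an index $i\le n$ and ends at an index $i\ge mn-n-1$. Each step changes the index by at most $n+1$, so the path has at least $(m-1)n/(n+1)\ge m/2$ blocks. Let $\mathcal B$ consist of its first $m/2$ blocks. There are at most $(n+1)8^{m/2}$ possibilities for $\mathcal B$.

For each of them, some residue class $r$ contains at most $m/(2n)\le m/4$ of its blocks, and then $|\mathcal B\cap\mathcal R_r|\ge m/4-n$. We sum \eqref{eq:peierls} over $\mathcal B$, take logarithms, divide by $m$ and let $m\to\infty$. The result is
\[
t\Lambda_t\le t\Lambda+\ln(\sqrt8\,Mq^{1/4}).
\]
By \eqref{eq:q}, there is $\lambda_1>\lambda_0$ such that
\begin{equation}
\label{eq:gap}
\Lambda_t(\lambda)\le\Lambda(\lambda)-\frac{c\sqrt\lambda}{t}\qquad(\lambda\ge\lambda_1,\ t\ge1).
\end{equation}

\subsection{Rate function and zeros}

Write $H_m=\frac12\sum_k[K_k+K_{k+1}+2V(x_k,x_{k+1})]$. By \eqref{eq:infty}, the concave function $E=\lambda L^2-\Lambda(\lambda)$ tends to infinity with $\lambda$. All slopes of $\Lambda$ are therefore smaller than $L^2$, and any $\lambda$ that attains $I(z)$ tends to infinity as $z\to L^2$. Choose $z_1>z_0$ such that this $\lambda$ is at least $\lambda_1$ for $z>z_1$. Then \eqref{eq:gap} gives
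\[
I_t(z)\ge\lambda z-\Lambda_t(\lambda)\ge I(z)+c/t .
\]
In the other direction, \eqref{eq:Lt} gives $I_t(z)\le\max_\pm I(z\pm C/t)+C/t$, and $I$ is locally Lipschitz on $(0,L^2)$. This proves (b).

Suppose that (a) fails. By Theorem~\ref{th:high}(a), there are then an open rectangle $U'\supset[0,\lambda_1]$ and a sequence $t_j\to\infty$ such that, for each $j$, $\varphi_{t_j,T}$ has no zero in $U'$ for some arbitrarily large $T$. The corresponding functions $T^{-1}\ln\varphi_{t_j,T}$ are analytic in $U'$, vanish at $0$, and have real part at most $L^2|\lambda|$. By the Borel--Carath\'eodory inequality, they are locally bounded, uniformly in $j$ and $T$.

Vitali's theorem extends first $\Lambda_{t_j}$ and then $\Lambda$ to $U'$, with the same bounds. By \eqref{eq:exp}, the difference $\Lambda_{t_j}-\Lambda$ is exponentially small in $t_j$ on a disc around $0$. By the two-constants theorem, it is also exponentially small at $\lambda_1$. This contradicts \eqref{eq:gap} and proves (a).

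\subsection{Long-range order}

Now let $F_\pm$ be the two ends of the unique diameter, and let $\lambda$ attain $I(z)$. Take the largest even $m$ with $(m+1)t\le T$. Dropping the rest of the trajectory changes $S_{t,T}$ by $o(T)$. In the long-lag regime, the factor in front of the power of $q$ in \eqref{eq:peierls} is $e^{T\Lambda(\lambda)+o(T)}$.

Fix $k$, and consider the pairs of blocks $(i,i+kn)$ in $\mathcal R_0$. Call a pair \emph{defective} if one of its blocks is bad or their labels differ. If a pair is not defective, then for $u\in[i\delta,(i+1)\delta]$, the distance $|X(u+kt)-X(u)|$ is at most $2\rho$ for even $k$, and at least $L-2\rho$ for odd $k$. The pairs cover all but a fraction $o(1)$ of the time. Choose $\rho$ and $\eta'>0$ small in terms of $\eta$ and $L$. Then \eqref{eq:osc} eventually holds whenever the number $\mathcal N$ of defective pairs is at most $\eta'mn$.

By Lemma~\ref{lem:geo}, each defective pair can be charged to a cluster $\gamma$ of $\mathcal R_0$ that contains one of its blocks or separates them. Such a cluster contains one of the $k+1$ blocks of the column joining the pair, so it is charged at most $(k+1)|\gamma|$ times. If $\gamma$ does not touch two opposite sides, it is also charged at most $2|\gamma|^2$ times. If it does, then eventually $|\gamma|\ge k+1$, so that $(k+1)|\gamma|\le|\gamma|^2$. Thus
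\[
\mathcal N\le\sum_{\text{clusters}}b(\gamma),\qquad b(\gamma)=\min\{(k+1)|\gamma|,\,2|\gamma|^2\}.
\]

Put $\beta=1/(k+1)$, and expand the product of $1+(e^{\beta b(\gamma)}-1)$ over the clusters. Distinct clusters are disjoint, so \eqref{eq:peierls} gives
\[
\big\langle e^{\lambda S_{t,T}+\beta\mathcal N}\big\rangle\le e^{T\Lambda+o(T)}\prod_\gamma\Big[1+q^{|\gamma|}\big(e^{\beta b(\gamma)}-1\big)\Big],
\]
where the product now runs over all connected sets of blocks in $\mathcal R_0$. We have $e^{\beta b(\gamma)}-1\le2\beta|\gamma|^2e^{|\gamma|}$. For small $q$, the product is therefore at most $e^{Cq\beta mn}$, with an absolute constant $C$. By \eqref{eq:cond},
\[
\Prob(\mathcal N>\eta'mn\mid\chi_{t,T}\ge z)\le\exp\big(-\beta(\eta'-Cq)\,mn+o(T)\big).
\]
Since $mn$ is of order $T$, this tends to zero if $Cq<\eta'$. By \eqref{eq:q}, this condition holds for $z$ close enough to $L^2$, and it does not involve $k$. This proves (c).\qed

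\section{Proof of Theorem \ref{th:first}}
\label{app:first}

In this Appendix, constants do not depend on $\ve$, $o(1)$ refers to $\ve\to0$, and function norms use the Lebesgue measure.

\subsection{Spectrum of the pocket}

Let $K^D$ be the operator of the process killed on the mouth $\{0\}\times[-\ve^3/2,\ve^3/2]$ of the neck. It is the direct sum of an operator on $A$, which dominates the Neumann operator $K_A$ of the cavity, and an operator on the pocket. Let $\nu_\ve$ be the lowest eigenvalue of the latter. The next lemma is close to known results \cite{Arrieta91}; we include a proof for the present geometry.

\begin{lemma}
\label{lem:pocket}
As $\ve\to0$, $\nu_\ve\to\frac12$, and $\|e^{-\delta K}-e^{-\delta K^D}\|\to0$ for every $\delta>0$.
\end{lemma}

\begin{proof}
We show that the eigenvalues of both $K$ and $K^D$ converge to those of the operator $K_A\oplus\frac12$ on $L^2(A)\oplus\R$. Since $K\le K^D$, it is enough to bound those of $K^D$ from above and those of $K$ from below.

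A point has zero capacity in the plane, so functions vanishing near the origin are dense in $H^1(A)$. In the pocket, the function $\min(x_1/\ve,1)$ has Rayleigh quotient at most $\frac12$. The min--max principle gives the upper bounds.

For the lower bounds, take $f$ with $\|f\|_{H^1(\Omega_\ve)}=1$. Let $f_0$ and $f_1$ be its means over the ends $x_1=0$ and $x_1=\ve$ of the neck, and let $f_R$ be its mean over the room. We apply the trace embedding of $H^1$ into $L^6$ of the boundary, in $A$ and in the rescaled room. With H\"older's inequality, this gives
\[
|f_0|\le C\ve^{-1/2},\qquad|f_1-f_R|\le C\ve^{-1/3}.
\]
Poincar\'e's inequality gives $\int_R(f-f_R)^2+\int_N(f-f_0)^2\le C\ve^2$. The Cauchy--Schwarz inequality along the neck gives $\int_N|\nabla f|^2\ge\ve^2(f_1-f_0)^2$. With $\xi=\ve f_R$, which satisfies $|\xi|\le1$, we obtain, uniformly in $f$,
\[
\int_{\Omega_\ve}f^2=\int_Af^2+\xi^2+o(1),\qquad
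\frac12\int_{\Omega_\ve}|\nabla f|^2\ge\frac12\int_A|\nabla f|^2+\frac{\xi^2}2-o(1).
\]
The min--max principle, applied through the map $f\mapsto(f|_A,\xi)$, gives the lower bounds. Applied to functions supported in the pocket, the same inequalities give $\nu_\ve\to\frac12$.

By Neumann bracketing into $A$, $N$ and $R$, the $j$th eigenvalue of $K$ is at least $cj-C$, uniformly in $\ve$. The two heat traces therefore have the same limit. The heat kernels satisfy $0\le p^D\le p$, so $(p-p^D)^2\le p^2-(p^D)^2$. Hence the Hilbert--Schmidt norm satisfies
\[
\|e^{-\delta K}-e^{-\delta K^D}\|_2^2\le\Tr e^{-2\delta K}-\Tr e^{-2\delta K^D}\to0 .\qedhere
\]
\end{proof}

\subsection{Bad blocks are rare}

Take $V=sW$. Then $E=E(s)=-\Lambda(-s)$ is concave and $E(0)=0$. By \eqref{eq:infty}, we can choose $r$ such that two Neumann particles in $A$ with the potential $rW$ have lowest eigenvalue at least $3$. Set $z_*=1/(2r)$. Fix $s_0>0$ and $s_1>4s_0$ such that $2/s_1<z_*$, and $2s_0L^2\le\frac14$ for all small $\ve$. All estimates below are uniform for $s\in[s_0,s_1]$.

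Let $G(s)$ and $\psi_s$ be the lowest eigenvalue and the normalized positive ground state of $K_A+2s|x|^2$. The mean $\bar x_s=\int_Ax\,\psi_s^2$ has a negative first coordinate, and $\psi_s$ depends continuously on $s$ in $H^1(A)$. Hence $2s|\bar x_s|^2\ge c_0>0$.

We use \eqref{eq:trial} twice, with $\psi=\tilde\psi$. First we take the ground state of the pocket. Then we take an approximation of $\psi_s$ that vanishes near the origin, and use $\iint W\psi_s^2\psi_s^2=2\int|x|^2\psi_s^2-2|\bar x_s|^2$. This gives
\begin{equation}
\label{eq:Eup}
E(s)\le\tfrac12+o(1),\qquad E(s)\le G(s)-c_0+o(1).
\end{equation}

A block is of \emph{pocket type} if both paths stay in the pocket without touching the mouth. It is of \emph{cavity type} if both stay in $\overline A$ without touching the mouth, and $\int W\ge2z_*\delta$. All other blocks are bad. Blocks of different types cannot touch, because touching blocks share a point of a path.

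There are three contributions to the operator $a$.
\begin{enumerate}
\item One of the paths touches the mouth. This part has norm at most $2\|e^{-\delta K}-e^{-\delta K^D}\|$, which is $o(1)$ by Lemma~\ref{lem:pocket}.
\item One path stays in the cavity and the other in the pocket. Then $W\ge|x|^2-C\ve$, where $x$ is the position in the cavity. The norm is at most $2\exp(-\delta[\nu_\ve+G(s)-o(1)])$.
\item Both paths stay in the cavity and $\int W<2z_*\delta$. The weight is then at most $e^{\delta}e^{-r\int W}$, and the norm is at most $e^{-2\delta}$.
\end{enumerate}
We multiply these bounds by $e^{2\delta E}$. In the second case we bound $2E$ by the sum of the two estimates in \eqref{eq:Eup}, and in the other cases by twice the first. For fixed $\delta$, we get
\begin{equation}
q^2=e^{2\delta E}\|a\|\le2e^{-c_0\delta}+e^{-\delta}+o(1).
\end{equation}
We can thus make $q$ as small as we wish, by taking first $\delta$ large and then $\ve$ small.

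\subsection{Forbidden slopes}

Let $\Psi$ be the normalized positive ground state of $H_m$, with $m$ even. On the time interval $[0,m\delta]$, define the probability measure
\[
Q(\,\cdot\,)=e^{m\delta E_m}\Big\langle\Psi(Y(0))\,e^{-s\sum_k\int_0^{m\delta}W(Y_k,Y_{k+1})}\,\Psi(Y(m\delta))\,;\ \cdot\,\Big\rangle .
\]
By Lemma~\ref{lem:chess}, any $\ell$ given blocks are all bad with $Q$-probability at most $q^\ell$.

Let $\overline W$ be the average of $W$ over all bonds and times. For every real $\mu$, the $Q$-expectation of $\exp(\mu m^2\delta\overline W)$ is at most $\exp(m\delta[E_m(s)-E_m(s-\mu)])$. If $E$ is differentiable at $s$, Chebyshev's inequality shows that
\begin{equation}
\label{eq:conc}
\overline W\to E'(s)\quad\text{in $Q$-probability as }m\to\infty .
\end{equation}

Regard the blocks as an $m\times m$ square. If two given blocks have different types, then by Lemma~\ref{lem:geo} one of them is within distance $|\gamma|$ of a cluster $\gamma$, in the maximum norm. This includes the case of a cluster touching two opposite sides, for which $|\gamma|\ge m$. The probability of this event is at most
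\[
2\sum_{\ell\ge1}(2\ell+1)^2(22q)^\ell\le Cq .
\]

Let $f_C$, $f_P$ and $f_b$ be the fractions of cavity, pocket and bad blocks. The $Q$-means of $f_b$ and of $f_Cf_P$ are at most $Cq$, and $1-\max(f_C,f_P)\le2f_Cf_P+2f_b$. With probability at least $\frac34$, one of the following therefore holds:
\begin{align*}
f_C&\ge1-Cq,&&\text{and then}\quad\overline W\ge2z_*(1-Cq)\ge z_*;\\
f_P&\ge1-Cq,&&\text{and then}\quad\overline W\le C\ve^2+CqL^2\le\eta .
\end{align*}
The last inequality in each line holds when $q$ and $\ve$ are small. By \eqref{eq:conc}, $E'(s)\notin(\eta,z_*)$ at every point of differentiability in $[s_0,s_1]$.

It remains to see that both alternatives occur. For $s\le2s_0$, we have $E(s)\le sL^2\le\frac14$. Apply Lemma~\ref{lem:chess} with $\mathcal F$ the set of pairs of pocket type, for which $\|a\|\le e^{-2\delta\nu_\ve}$. It shows that the $Q$-mean of $f_P$ is at most $e^{-\delta(\nu_\ve-1/4)}$, which is small for large $\delta$. The first alternative then has probability at least $\frac12$, so that $E'(s)\ge z_*$. For $s\ge s_1/2$, concavity and \eqref{eq:Eup} give $E'(s)\le E(s)/s\le2/s_1<z_*$, so that $E'(s)\le\eta$.

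The derivative $E'$ is nonincreasing and is defined on a dense set. There is therefore $s_*\in[2s_0,s_1/2]$ at which the left derivative of $E$ is at least $z_*$ and the right derivative is at most $\eta$. Since $I(z)=\sup_s[E(s)-sz]$, this gives \eqref{eq:linear} with $\lambda_*=-s_*$. By Theorem~\ref{th:high}(b), $I$ is strictly convex near $z_0$. It cannot therefore be analytic on $(0,L^2)$.\qed

\end{document}
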